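# Exponential Growth of Fixed Critic Bases in Barrier-Transformed Reinforcement Learning: The Exact Rate for a Linear Family with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier transformations allow reinforcement learning methods to respect state constraints by learning a value function in unconstrained coordinates. The resulting guarantees rely on a basis that approximates the value function over the operating region. When the model has unknown parameters, a basis fixed in advance must do so for all of their possible values. This paper determines how fast such a basis must grow for a family of single-input linear systems with box constraints and a fixed number $p$ of unknown, unmatched parameters. To approximate the value function within any fixed factor on a ball of radius $r\to\infty$ in the transformed coordinates, every fixed basis needs at least $e^{(\alpha_p-o(1))r}$ functions. Here $\alpha_1=2/7$, $\alpha_2=6/13$, $\alpha_p=(p+1)/6$ for $3\le p\le15$, and $\alpha_p=(p-7)/3$ for $p\ge15$. A randomized construction attains this exponent for every $p$, provided the factor exceeds a constant that depends only on $p$. If the parameters are known or matched, one basis function achieves a constant factor.

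## I. Introduction

Safety-critical systems may have to operate close to their limits before their models are accurately known. Model-based reinforcement learning (MBRL) addresses such problems by identifying the model and the optimal value function together (see, e.g., [2]). The value function is usually represented by a critic, which is a linear combination of basis functions selected before learning begins.

State constraints can be incorporated through a barrier transformation (BT), which maps a box onto the whole space. The BT was combined with actor-critic learning in [3] and with MBRL for known models in [4]. Mahmud, Nivison, Bell, and Kamalapurkar [1] extended the approach to unknown parameters and established local uniform ultimate boundedness. Output feedback was later treated in [5], and more general safe sets in [6]. The analyses in [1], [5], and [6] obtain a suitable basis on a compact set from universal approximation, without estimating its size. Systematic selection of bases for the transformed dynamics is left open in [1].

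Limits on linear approximation are classically expressed through Kolmogorov widths. Widths are known for Sobolev classes [7] and for linear input-output systems [8]. The result closest to this paper is due to Siegel and Xu [9], who show that the $L$-th mean-square width of the ridge functions $(\omega^Tx+\beta)_+^m$ in dimension $d$ has order $L^{-(2m+1)/(2d)}$. These results concern small additive errors. A critic that is correct only within a constant factor can still be useful, as in relaxed dynamic programming [10], and additive width bounds do not determine the size of such a critic.

The primary contribution of this paper is a lower bound on the size of every fixed basis that achieves constant-factor accuracy for an explicit linear family. The basis may be tailored to the family and the operating region, and the weights may be computed from the true parameters. The size nevertheless grows exponentially with the radius of the region. Hence, for this family, no method of selecting a fixed basis can extend the approximation hypothesis of [1] to large regions at polynomial cost in the radius. The same bound holds for actors that approximate the optimal policy and for critics that evaluate a near-optimal policy.

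The second contribution is a matching construction, which shows that the exponent is exact for every number of parameters. Both bounds follow from a determination of the rank exponent of a cubic ridge kernel under relative error, which does not appear to have been obtained before.

Several known ideas enter the proofs. One lower bound uses a dual test kernel, as in [11]. The other applies a triangular counterpart of the rank bounds for perturbed identity matrices [12] to randomly placed wave packets (cf. [13]). The construction uses Maurey's sampling argument [14], and the underlying braking estimate is modeled on the constrained double integrator in [15].

Section II introduces the family of systems, and Section III estimates its value functions. Section IV states the approximation problem and two rank bounds. Section V contains the main result, Section VI illustrates it, and Section VII discusses its scope. Proofs are collected in the Appendix.

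## II. Problem Formulation

### A. Control objective

Fix $p\ge1$, and let $k:=p-1$ and $n:=p+1$. The state is $x=[x_1;x_2;z]\in\mathbb R^n$ and the unknown parameter is $\theta=[\theta_1;a]\in\mathbb R^p$, where $z,a\in\mathbb R^k$. The dynamics are
$$
\dot x_1=v_\theta(x):=x_2+\theta_1x_1+a^Tz,\qquad \dot x_2=u,\qquad \dot z_j=-jz_j\quad(1\le j\le k), \tag{1}
$$
with $\theta\in\Theta:=\{\theta:\|\theta\|_1\le1/8\}$. The parameters are unmatched, since they enter an equation that does not contain the input. The controller must regulate $x$ to the origin while keeping it in the box $X:=(-1,1)^n$.

Throughout, $t_+:=\max\{t,0\}$. Positive constants $c$ and $C$ may change from line to line. They depend only on $p$ and, in the lower bounds, on the stated accuracy parameters. The notation $f\asymp g$ means $cg\le f\le Cg$.

## III. Barrier Transformation

### A. Design

For the box $X$, the BT of [1] is $s=b(x)$, where $b(y)=\log\frac{1+y}{1-y}$ acts componentwise. With $Q=I$ and $R=1$, the cost used in [1] is
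$$
J=\int_0^\infty\left(\|s(t)\|^2+u(t)^2\right)dt. \tag{2}
$$
Let $V_\theta(x)$ be the infimum of (2) over trajectories of (1) that start at $x$ and remain in $X$. Since $b$ is a diffeomorphism independent of $\theta$, value functions and bases can be written in the original coordinates. The operating region is
$$
\chi_r:=\{x\in X:\|b(x)\|\le r\},
$$
and its distance from the boundary of $X$ is $\delta=2/(1+e^r)$.

### B. Analysis

Near a face $x_1=\pm1$, the part of the cost that can be large is the cost of braking.

**Lemma 1.** Uniformly over $x\in X$ and $\theta\in\Theta$,
$$
V_\theta(x)\asymp U_\theta(x):=\|x\|^2+\frac{(v_\theta(x))_+^3}{1-x_1}+\frac{(-v_\theta(x))_+^3}{1+x_1}. \tag{3}
$$

*Proof.* See Appendix A.

The next lemma confirms that (1) has the existence and smoothness properties assumed in [1].

**Lemma 2.** For every $\theta\in\Theta$ and every initial state in $X$, a continuous optimal control exists. The function $V_\theta$ is convex and continuously differentiable on $X$, and the optimal policy is $u_\theta^*=-\frac12\partial V_\theta/\partial x_2$.

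*Proof.* See Appendix B.

## IV. Value Function Approximation

### A. Accuracy of a basis

A *basis of size $L$* is a continuously differentiable map $\sigma:X\to\mathbb R^L$. It may depend on $r$ and $\Theta$, but not on $\theta$. Given $K\ge1$ and $\bar\epsilon\ge0$, let $L^*(r;K,\bar\epsilon)$ be the least size of a basis such that every $\theta\in\Theta$ admits weights $W(\theta)\in\mathbb R^L$ with
$$
K^{-1}V_\theta(x)-\bar\epsilon\le W(\theta)^T\sigma(x)\le KV_\theta(x)+\bar\epsilon,\qquad\forall x\in\chi_r. \tag{4}
$$
The reconstruction error bound of [1], imposed for all $\theta\in\Theta$, implies (4) with $K=1$. No restriction is placed on the weights, so a lower bound on $L^*$ holds regardless of the estimator, the update laws, and the available excitation.

### B. Rank of the braking cost

For $\xi=(y,z)$ and $\vartheta=(\beta,a)$ in $\mathbb R\times\mathbb R^k$, define
$$
v(\xi,\vartheta):=y+\beta+a^Tz.
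$$
A kernel has *rank at most $L$* if it has the form $M(\xi,\vartheta)=\sum_{l=1}^L\sigma_l(\xi)W_l(\vartheta)$ with continuous $\sigma_l$. Near the boundary, Lemma 1 turns (4) into the condition
$$
K^{-1}v_+^3-\eta\le M\le Kv_+^3+\eta, \tag{5}
$$
where $\eta$ has order $e^{-r}$. The rank required by (5) is governed by
$$
\alpha_p:=\begin{cases}
\dfrac{2(p+1)}{15-p},&1\le p\le3,\\[2mm]
\dfrac{p+1}{6},&3\le p\le15,\\[2mm]
\dfrac{p-7}{3},&p\ge15.
\end{cases} \tag{6}
$$

**Lemma 3.** Let $B:=\{(y,z):|y|\le1,\ \|z\|\le1\}$ and fix $K\ge1$. As $\eta\to0$, every kernel that satisfies (5) on $B\times B$ has rank at least $\eta^{-\alpha_p+o(1)}$.

*Proof.* See Appendix C.

**Lemma 4.** For $0<\eta\le1/2$, there is a kernel of rank at most $C\eta^{-\alpha_p}\log(1/\eta)$, with smooth $\sigma_l$, that satisfies (5) with $K=8$ on $[-1,1]^p\times[-1,1]^p$.

*Proof.* See Appendix D.

## V. Complexity Analysis

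**Theorem 1.** Consider the family (1) with the cost (2), and fix $p\ge1$.

1. For every fixed $K\ge1$ and $\bar\epsilon\ge0$,
$$
L^*(r;K,\bar\epsilon)\ge e^{(\alpha_p-o(1))r}\qquad\text{as }r\to\infty.
$$
2. There are constants $K_p$ and $C_p$ such that $L^*(r;K_p,0)\le C_p\,r\,e^{\alpha_pr}$ for all $r\ge1$. The basis can be chosen smooth, with $\sigma(0)=0$ and $\nabla\sigma(0)=0$.

In particular, for all fixed $K\ge K_p$ and $\bar\epsilon\ge0$,
$$
\lim_{r\to\infty}\frac{\log L^*(r;K,\bar\epsilon)}{r}=\alpha_p.
$$

*Proof.* See Appendix E.

In terms of the distance to the boundary, the optimal size is $\delta^{-\alpha_p+o(1)}$. The lower bound also covers other ways of judging an actor-critic method.

**Corollary 1.** Fix $p\ge1$, $K\ge1$, $\bar\epsilon\ge0$, and $0\le\kappa<1$. A basis for (1) must have size at least $e^{(\alpha_p-o(1))r}$ if it has either of the following properties.

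1. For every $\theta\in\Theta$, some actor $\hat u=-\frac12\partial(W^T\sigma)/\partial x_2$ satisfies $|\hat u-u_\theta^*|\le\kappa|u_\theta^*|+\bar\epsilon$ on $\chi_r$.
2. For every $\theta\in\Theta$, there are a critic $\hat V=W^T\sigma$ and a policy of any form with the following behavior. The trajectory from each $x\in\chi_r$ remains in $X$ and costs at most $KV_\theta(x)$, and along it the Bellman error satisfies
$$
\left|\tfrac{d}{dt}\hat V+\|s\|^2+u^2\right|\le\kappa\left(\|s\|^2+u^2\right).
$$

*Proof.* See Appendix F.

*Remark 1.* The growth requires both the constraint and the unmatched uncertainty. If $\theta$ is known, the single function $V_\theta$ is exact. If the constraint is removed and $s$ is replaced by $x$ in (2), the quadratic monomials are exact for all $\theta$. If the term $\theta_1x_1+a^Tz$ is moved to the equation for $\dot x_2$, it can be absorbed into the input at the price of a factor of at most two in (2). The single function $V_0$ then satisfies (4) on all of $X$ with $K=2$.

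## VI. Examples

### A. Two state system

For $p=1$, the plant is $\dot x_1=x_2+\theta x_1$, $\dot x_2=u$. With $K\ge K_1$, the largest radius that $L$ basis functions can serve is $(\frac72+o(1))\log L$. Doubling the radius therefore squares the required size, to leading exponential order. No finite basis achieves a constant factor on the whole box.

### B. Systems with more states

A natural alternative is to use the functions $V_\theta$, for $\theta$ on a grid, as the basis. By (3), a mesh of $e^{-r/3}$ gives a constant factor, which requires on the order of $e^{pr/3}$ functions. Theorem 1 improves this exponent for every $p$.

**Table I.** Growth exponents.

| Number of parameters $p$ | 1 | 2 | 3 | 15 | 70 |
|---|---|---|---|---|---|
| Optimal basis, $\alpha_p$ | 2/7 | 6/13 | 2/3 | 8/3 | 21 |
| Parameter grid, $p/3$ | 1/3 | 2/3 | 1 | 5 | 70/3 |
| Cubic ridge functions with additive mean-square error [9], $2p/7$ | 2/7 | 4/7 | 6/7 | 30/7 | 20 |

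For $p=1$, permitting an arbitrary fixed factor leaves the classical additive exponent unchanged. For $1<p<49$ the exponent $\alpha_p$ is smaller than $2p/7$, and for $p>49$ it is larger.

## VII. Conclusion

This paper identifies the exact exponential rate at which a fixed, constant-factor critic basis must grow for the barrier-transformed family (1). The growth occurs although the dynamics are linear and the value functions are convex in $x$ and continuously differentiable. Its source is the surface that separates states approaching a face of the box from states leaving it, whose position depends on the unknown parameters.

The lower bound concerns critics and actors with the stated accuracy, and does not exclude small safe controllers of other kinds. The upper bound controls values rather than gradients, so it does not establish safety of the policy derived from the constructed critic. The results are asymptotic, and are not claimed to explain the simulation results in [1].

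Bases that change with the parameter estimate lie outside the lower bound. Indeed, the single feature $U_\theta$ in (3) achieves a constant factor on the whole box. The analysis of learning with such features is a natural next step.

## Appendix

### A. Proof of Lemma 1

Write $v=v_\theta(x(t))$. Then $\dot v=u+w$, where $w:=\theta_1v-\sum_j ja_jz_j$. By the symmetry $(x,u)\mapsto(-x,-u)$, assume $v_0:=v(0)\ge0$. Let $d:=1-x_1(0)$.

*Lower bound.* Consider a trajectory in $X$ with finite cost $J$. Since $|b(y)|\ge|y|$,
$$
\int_0^\infty\left(\|x\|^2+\|\dot x\|^2+\dot v^2\right)dt\le CJ.
$$
Hence $x(t)\to0$ and $\|x(0)\|^2=-2\int_0^\infty x^T\dot x\,dt\le CJ$. If $v_0>0$, let $\tau\le\infty$ be the first zero of $v$. Then $\int_0^\tau v\,dt\le d$, and the Cauchy–Schwarz inequality gives
$$
\tfrac23v_0^{3/2}=-\int_0^\tau\sqrt v\,\dot v\,dt\le\sqrt{CdJ}.
$$
Thus $J\ge cU_\theta(x(0))$.

*Upper bound.* The linear feedback that enforces
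$$
\dot v=-x_1-2v \tag{7}
$$
is exponentially stabilizing, uniformly in $\theta$. For a sufficiently small constant $c_0$ and $\|x(0)\|\le c_0$, it keeps $x$ in $[-\frac12,\frac12]^n$ at cost at most $C\|x(0)\|^2$.

For the remaining states, it suffices to achieve cost $C(1+v_0^3/d)$. Set $A:=1+p+v_0^2/d$ and $\tau:=v_0/A\le1$, and enforce $\dot v=-A$ on $[0,\tau]$. The coordinate $x_1$ increases by $A\tau^2/2\le d/2$. Since $|w|\le p$, the input satisfies $-2A\le u\le-1$. Consequently, on $[0,\tau]$,
$$
1-|x_1(t)|\ge t^2/2,\qquad -\tfrac18\le x_2(t)<1-t,\qquad \int_0^\tau u^2dt\le4Av_0\le C+\frac{4v_0^3}{d}.
$$
After time $\tau$, use (7). Then $x_1(\tau+t)=x_1(\tau)(1+t)e^{-t}$, the input decays exponentially, and $|x_2|\le e^{-1}+\frac18<\frac12$. At all times, $|z_j(t)|\le e^{-t}$.

Since $\log^2t$ is integrable at zero and $b(y)=O(|y|)$ near zero, all remaining contributions to (2) are bounded by $C$. Each constructed trajectory stays in a compact subset of $X$. ∎

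### B. Proof of Lemma 2

Let $\varphi=b^2$ on $(-1,1)$ and $\varphi=+\infty$ elsewhere. This function is convex and lower semicontinuous. The functional $\int(\sum_i\varphi(x_i)+u^2)dt$ is therefore convex, lower semicontinuous, and coercive in $u\in L^2$. It has a minimizer $(x,u)$. The trajectory lies in the closed box, lies in $X$ for almost all $t$, and tends to zero.

To exclude contact with the boundary, let $(\bar x,\bar u)$ be the trajectory from Appendix A with the same initial state. Consider the difference quotients of the integrand at $(x,u)$ in the direction $(\bar x-x,\bar u-u)$. They have nonnegative integrals, have an integrable upper bound, and decrease as the step tends to zero. By monotone convergence, their limit
$$
\sum_i\varphi'(x_i)(\bar x_i-x_i)+2u(\bar u-u)
$$
is integrable. The $i$th summand is at most $\varphi(\bar x_i)$, so each summand is integrable. Since $\bar x$ stays away from the boundary, $\varphi'(x_i)$ is integrable on bounded intervals. The same is then true of $1/(1-|x_i|)$.

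Suppose that $t_0$ is the first contact time. For $\zeta\in C_c^\infty(0,t_0)$, vary $x_1$ in the direction $\zeta$ and $x_2$ in the direction $\dot\zeta-\theta_1\zeta$. Stationarity gives, in the sense of distributions,
$$
\dot\mu+\theta_1\mu=\varphi'(x_1),\qquad \mu:=\varphi'(x_2)-2\dot u.
$$
Thus $\mu$ is bounded and $\dot u$ is integrable on $(0,t_0)$. It follows that $x$ is Lipschitz on $[0,t_0]$. Some coordinate then satisfies $1-|x_i(t)|=O(t_0-t)$, contradicting integrability. The optimal trajectory therefore stays in a compact subset of $X$, and the same equation shows that $u$ is continuous.

Convexity of $V_\theta$ follows from linearity of (1) and convexity of the cost. Add to the optimal trajectory the solution under (7) from a small initial state $x'$. Taylor's theorem gives
$$
V_\theta(x(0)+x')\le V_\theta(x(0))+\ell^Tx'+O(\|x'\|^2)
$$
for some vector $\ell$. A convex function with such a bound at every point is differentiable, and hence continuously differentiable. The formula for $u^*_\theta$ follows from the Hamilton–Jacobi–Bellman equation. ∎

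### C. Proof of Lemma 3

Set $\gamma:=3+(2-k)_+/4$, so that
$$
\alpha_p=\max\left\{\frac{k-6}{3},\ \frac{k+2}{2\gamma}\right\}. \tag{8}
$$
Step 1 proves the first bound in (8), and Steps 2–5 prove the second.

Let $M$ have rank at most $L$. Replacing $W(\vartheta)$ by its value at a nearest point of a finite $\eta$-net multiplies $\eta$ in (5) by at most a constant. Thus $M$ may be assumed bounded and Borel measurable.

**Step 1: A dual kernel.** Let $\psi:=\sum_{j=0}^k(-1)^j\binom kj\mathbf 1_{(-j,\,1-j]}$. Its Fourier transform satisfies $|\hat\psi(\omega)|^2\le|1-e^{i\omega}|^{2k}\le(2|\omega|)^k$.

Let $T$ be the operator on $L^2(\mathbb R^{1+k})$ with kernel $\psi(v/h)$. The Fourier transform of $Tf$ in $\beta$ is $h\hat\psi(h\omega)\hat f(-\omega,-\omega a)$. Plancherel's theorem and a change of variables in $a$ give
$$
\|T\|^2\le C\sup_{\omega\ne0}h^2|\hat\psi(h\omega)|^2|\omega|^{-k}\le Ch^{k+2}.
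$$
Within $B\times B$, the kernel is supported on a set of measure at most $Ch$. It is nonnegative where $v>0$, and equals one on $\{h/2\le v\le h\}$, which has measure at least $ch$ for small $h$. By (5),
$$
ch^4-C\eta h\le\iint_{B\times B}M\,\psi(v/h)\le\sqrt L\,\|M\|_{L^2(B\times B)}\|T\|\le C\sqrt L\,h^{1+k/2}.
$$
The middle inequality holds because the trace norm of a rank-$L$ operator is at most $\sqrt L$ times its Hilbert–Schmidt norm. Taking $h$ to be a large constant times $\eta^{1/3}$ yields $L\ge c\eta^{-(k-6)/3}$.

**Step 2: A triangular arrangement.** The dilation $D_\rho(y,z):=(\rho^2y,\rho z)$, applied to both arguments, multiplies $v$ by $\rho^2$. A *shift* $g=(t_0,z_0,a_0)\in\mathbb R^{1+2k}$ acts on the two arguments by
$$
g\xi:=(y+t_0-a_0^Tz,\ z+z_0),\qquad g\vartheta:=(\beta-t_0-z_0^T(a+a_0),\ a+a_0).
$$
Substitution shows that $v(g\xi,g\vartheta)=v(\xi,\vartheta)$. Under either action, every shift in
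$$
\mathcal G:=\{|t_0|,\|z_0\|,\|a_0\|\le\tfrac14\}
$$
maps $\frac12B$ into $B$.

Fix $0<\rho\le1/8$. List the pairs $(\ell_i,\zeta_i)\in3\rho^2\mathbb Z\times5\rho\mathbb Z^k$ with $|\ell_i|,\|\zeta_i\|\le1/8$ in order of nondecreasing $\ell_i$. Their number $N_0$ satisfies
$$
c\rho^{-(k+2)}\le N_0\le\rho^{-(k+2)}, \tag{9}
$$
with $c$ independent of $\rho$. Let $S_i$ be $D_\rho$ followed by the shift $(\ell_i-\frac12\|\zeta_i\|^2,\zeta_i,\zeta_i)$. Under either action, $S_iB\subset\frac12B$.

With $H(y,z):=y+\frac12\|z\|^2$, one has $v=H(\xi)+H(\vartheta)-\frac12\|z-a\|^2$. Furthermore,
$$
H(S_i\xi)=\rho^2H(\xi)+\ell_i,\qquad H(S_j\vartheta)=\rho^2H(\vartheta)-\ell_j.
$$
For $\xi,\vartheta\in B$ and $i<j$, it follows that
$$
v(S_i\xi,S_j\vartheta)\le\ell_i-\ell_j+3\rho^2-\tfrac12\left(\|\zeta_i-\zeta_j\|-2\rho\right)_+^2\le0, \tag{10}
$$
because either $\ell_j-\ell_i\ge3\rho^2$ or $\|\zeta_i-\zeta_j\|\ge5\rho$.

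**Step 3: An oscillating test measure.** Let $\mu:=1/(6p)$, and let $\upsilon$ be the uniform probability measure on $\{\|z\|\le\sqrt\mu\}$. Define the signed measure
$$
\nu:=\sum_{j=0}^k(-1)^j\binom kj\delta_{(1-3j)\mu}\otimes\upsilon,
$$
where $\delta_y$ is the unit mass at $y$. It is supported in $\frac12B$. In the expansion of $\nu\otimes\nu$, the term with both indices zero is a probability measure supported where $v\ge\mu$. All other terms are supported where $v\le0$.

Under either action, a composition of shifts and dilations with total dilation factor $\tau$ has the form
$$
A_{t,w,q}(y,z)=(\tau^2y+t-\tau q^Tz,\ \tau z+w).
$$
For every bounded, compactly supported Borel function $f$,
$$
\int\left|\int f(A_{t,w,q}\xi)\,\nu(d\xi)\right|^2dt\,dw\,dq\le C\tau^k\|f\|_2^2. \tag{11}
$$
Indeed, for fixed $q$ the inner integral is a convolution in $(t,w)$. At frequency $(\omega,\omega')$, its multiplier has squared modulus
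$$
|1-e^{3i\mu\tau^2\omega}|^{2k}\,|\hat\upsilon(\tau\omega q-\tau\omega')|^2.
$$
Since $\upsilon$ has a square-integrable density, the integral of this expression over $q$ is at most $C(\tau^2|\omega|)^k(\tau|\omega|)^{-k}=C\tau^k$ for $\omega\ne0$. Plancherel's theorem proves (11).

If $A=A_{t,w,q}$, the parameters of $gA$ under the two actions are
$$
(t+t_0-a_0^Tw,\ w+z_0,\ q+a_0)\quad\text{and}\quad(t-t_0-z_0^T(w+a_0),\ w+a_0,\ q+z_0).
$$
Each is a volume-preserving bijective function of $g$. Now let $A_1,A_2$ have dilation factor $\tau$, and let $g,g'$ be independent and uniform on $\mathcal G$. Applying (11) to each argument in turn gives
$$
\mathbb E\left|\iint F(gA_1\xi,g'A_2\vartheta)\,\nu(d\xi)\nu(d\vartheta)\right|^2\le C\tau^{2k}\|F\|_2^2 \tag{12}
$$
for every bounded Borel kernel $F$ supported in $B\times B$.

**Step 4: A nearly triangular matrix.** Let $m$ be the largest integer for which $h:=\rho^{2m}$ satisfies $h^\gamma\ge\eta\log(1/\eta)$. With $\rho$ fixed, $m=O(\log(1/\eta))$ and $h=\eta^{1/\gamma+o(1)}$.

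Attach an independent uniform shift from $\mathcal G$ to every nonempty word of length at most $m$ over $\{1,\dots,N_0\}$. For a word $\mathbf i=(i_1,\dots,i_m)$, set
$$
A_{\mathbf i}:=S_{i_1}g_{i_1}\,S_{i_2}g_{i_1i_2}\cdots S_{i_m}g_{i_1\dots i_m}.
$$
Each factor $Sg$ maps $\frac12B$ into itself. Order the $N:=N_0^m$ words of length $m$ lexicographically, and define
$$
Z_{\mathbf{ij}}:=\iint M(A_{\mathbf i}\xi,A_{\mathbf j}\vartheta)\,\nu(d\xi)\nu(d\vartheta).
$$
The matrix $Z$ has rank at most $L$ and entries bounded by $C$. Applying $A_{\mathbf i}$ to both arguments multiplies $v$ by $h$. By (5) and the support properties of $\nu\otimes\nu$, every realization therefore satisfies
$$
Z_{\mathbf{ii}}\ge K^{-1}(\mu h)^3-4^k\eta\ge ch^3 \tag{13}
$$
for small $\eta$.

Suppose that $\mathbf i<\mathbf j$ first differ at position $l$. Then
$$
A_{\mathbf i}=AS_{i_l}gA_1,\qquad A_{\mathbf j}=AS_{j_l}g'A_2,
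$$
where $A_1,A_2$ have dilation factor $\tau_l:=\rho^{m-l}$. The shifts $g,g'$ are independent of each other and of $(A,A_1,A_2)$.

Define $F(\xi,\vartheta):=M(AS_{i_l}\xi,AS_{j_l}\vartheta)$ on $B\times B$, and extend it by zero. By (5) and (10), $|F|\le\eta$. Conditioning on $(A,A_1,A_2)$ and using (12) gives $\mathbb EZ_{\mathbf{ij}}^2\le C\eta^2\tau_l^{2k}$.

For given $\mathbf i$ and $l$, there are at most $N_0\tau_l^{-(k+2)}$ such words $\mathbf j$. Since $\sqrt h\le\tau_l\le1$,
$$
\mathbb E\sum_{\mathbf j>\mathbf i}Z_{\mathbf{ij}}^2\le CN_0\eta^2\sum_{l=1}^m\tau_l^{k-2}\le CN_0m\,\eta^2h^{6-2\gamma}=o(h^6). \tag{14}
$$

**Step 5: A determinant bound.** By (13) and (14), some realization of $Z$, divided by $ch^3$, has the following properties for small $\eta$. Its diagonal entries are at least one, all its entries are bounded by $Ch^{-3}$, and its strictly upper triangular part $E$ satisfies $\|E\|_F^2\le N/8$. Denote this matrix again by $Z$. Then $\det(Z-E)\ge1$.

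If $L\le N/2$, choose an orthonormal basis with $N-L$ vectors in $\ker Z$. On those vectors, $Z-E$ acts as $-E$. Hadamard's inequality and the arithmetic-geometric mean inequality give
$$
1\le(CNh^{-3})^L\left(\frac{\|E\|_F^2}{N-L}\right)^{(N-L)/2}\le(CNh^{-3})^L\,2^{-N/2}.
$$
Hence $L\ge cN/\log(1/\eta)$. This bound also holds if $L>N/2$. Since $N=h^{-\log N_0/(2\log(1/\rho))}$,
$$
\liminf_{\eta\to0}\frac{\log L}{\log(1/\eta)}\ge\frac{\log N_0}{2\gamma\log(1/\rho)}.
$$
Letting $\rho\to0$ and using (9) proves the second bound in (8). ∎

### D. Proof of Lemma 4

Write $P(t):=t_+^3$. Steps 1–3 treat $k\le14$ and construct, on the square of any fixed cube, a kernel of the required rank with
$$
|M-P(v)|\le\tfrac12P(v)+C\eta. \tag{15}
$$
It suffices to achieve (15) on the $O(\eta^{-2p})$ pairs of points of an $\eta$-net. The kernel can then be extended by a smooth partition of unity at scale $\eta$ in $\xi$, and by nearest neighbors in $\vartheta$. The extension does not increase the rank, and it changes only $C$ because $P(v)$ is Lipschitz.

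Set $h:=\eta^{1/\gamma}$ and $N:=h^{-1-k/2}=\eta^{-\alpha_p}$.

**Step 1: An integral representation.** Choose $\phi\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders one, two, and three. Let $\phi_h(t):=h^{-1}\phi(t/h)$. Convolution with $\phi$ preserves cubic polynomials, so
$$
P(t)=(P*\phi_h*\phi_h)(t)+h^3\Delta(t/h), \tag{16}
$$
where $\Delta:=P-P*\phi*\phi$ is continuous and supported in $[0,4]$. The fourth derivative of $\Delta$ is a finite measure, so $|\hat\Delta(\omega)|\le C(1+|\omega|)^{-4}$.

For $\lambda>0$, let $I_\lambda(t):=t^{\lambda-1}\mathbf 1_{t>0}/\Gamma(\lambda)$, and let $I_0$ be the unit mass at zero. Then $I_\lambda*I_{\lambda'}=I_{\lambda+\lambda'}$ and $P=6I_4$. Define
$$
\psi_h:=6(2\pi)^{-k/2}\,I_{8-k/2}*\phi_h^{(4)}.
$$
This function vanishes for $t\le h$, and
$$
|\psi_h(t)|\le Ct^{3-k/2}\qquad(t\ge h). \tag{17}
$$
To see (17), note that $\psi_h(t)=h^{3-k/2}\psi_1(t/h)$ and that $\psi_1$ is bounded on $[1,3]$. For $t\ge3$, move the four derivatives onto $I_{8-k/2}$.

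For $(\ell,\zeta)\in\mathbb R\times\mathbb R^k$, consider the rank-one kernel $Y:=\psi_h(t_1)\phi_h(t_2)$, where
$$
t_1:=y-\tfrac12\|z-\zeta\|^2-\ell,\qquad t_2:=\beta-\tfrac12\|a\|^2+a^T\zeta+\ell.
$$
These arguments satisfy $t_1+t_2=v-\frac12\|a+z-\zeta\|^2$. The image of Lebesgue measure under $\zeta\mapsto\frac12\|\zeta\|^2$ is $(2\pi)^{k/2}I_{k/2}$. Therefore
$$
\iint Y\,d\ell\,d\zeta=(2\pi)^{k/2}(I_{k/2}*\psi_h*\phi_h)(v)=(P*\phi_h*\phi_h)(v). \tag{18}
$$

**Step 2: Sampling with relative error.** If $Y\ne0$, then $h\le t_1\le v$ and $(\ell,\zeta)$ lies in a fixed bounded box $\Omega$. By (17),
$$
|Y|\le CNP(v).
$$
Moreover, $(I_{k/2}*\psi_h^2)(t)\le Ch^{-k/2}t_+^6$. For $k=0$ this follows directly from (17). For $1\le k\le14$ and $t\ge h$, splitting the integral at $t/2$ gives
$$
\int_h^t\tau^{6-k}(t-\tau)^{k/2-1}d\tau
\le Ct^{6-k/2}+Ct^{k/2-1}\int_h^t\tau^{7-k/2}\,\tau^{-1-k/2}d\tau
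\le Ch^{-k/2}t^6.
$$
The last inequality uses $7-k/2\ge0$. Since $\int\phi_h^2=C/h$, the calculation in (18), applied to $Y^2$, yields
$$
\iint Y^2\,d\ell\,d\zeta\le CNP(v)^2.
$$

Let $M_1$ be the average of $|\Omega|Y$ over $m$ independent uniform samples from $\Omega$. Where $v\le0$, both $M_1$ and (18) vanish. At any other pair, Bernstein's inequality bounds the probability of an error larger than $P(v)/2$ by $2e^{-cm/N}$. With $m=\lceil CN\log(1/\eta)\rceil$, a union bound gives a realization such that
$$
\left|M_1-P(v)+h^3\Delta(v/h)\right|\le\tfrac12P(v) \tag{19}
$$
on the net. For $2\le k\le14$, one has $h^3=\eta$, and (15) follows.

**Step 3: The remainder for $k\le1$.** In this case $\Delta(v/h)$ is an integral of unimodular rank-one kernels against a complex measure of total variation at most $Ch^{-k/2}$. For $k=0$, this is Fourier inversion. For $k=1$, combine Fourier inversion with
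$$
e^{i\lambda az}=e^{-i\lambda a^2/2}\,e^{-i\lambda z^2/2}\,F_\lambda(a+z),
$$
where $F_\lambda(t)$ is $e^{i\lambda t^2/2}$ times a fixed smooth cutoff equal to one on the range of $a+z$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|\hat F_\lambda\|_1\le C\|F_\lambda\|_2^{1/2}\|F_\lambda'\|_2^{1/2}\le C(1+|\lambda|)^{1/2}.
$$
Expanding $F_{\omega/h}$ by Fourier inversion thus produces total variation at most
$$
C\int|\hat\Delta(\omega)|(1+|\omega|/h)^{1/2}d\omega\le Ch^{-1/2}.
$$

Sample $\lceil CN\log(1/\eta)\rceil$ terms from this representation and take real parts, which at most doubles the rank. Hoeffding's inequality and a union bound give a kernel $M_2$ with
$$
|M_2-h^3\Delta(v/h)|\le Ch^{3-k/2}N^{-1/2}=Ch^\gamma=C\eta
$$
on the net. By (19), $M_1+M_2$ satisfies (15).

**Step 4: The case $k>14$.** Let $h:=\eta^{1/3}$, and split $a=(a',a'')$ and $z=(z',z'')$ with $a',z'\in\mathbb R^{14}$. Partition the range of $a''$ into $O(h^{-(k-14)})$ cubes of side at most $h$.

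On a cube with center $\bar a$, use the kernel for $k=14$ at the arguments $(y+\bar a^Tz'',z')$ and $(\beta,a')$. The total rank is at most
$$
Ch^{-(k-14)}h^{-8}\log(1/\eta)=C\eta^{-\alpha_p}\log(1/\eta).
$$
The substitution changes $v$ by $O(h)$. Combining (15) with
$$
P(t+t')\le4P(t)+4|t'|^3 \tag{20}
$$
gives $\frac18P(v)-C\eta\le M\le6P(v)+C\eta$. In every case, replacing $\eta$ by $\eta/C$ completes the proof. ∎

### E. Proof of Theorem 1

*Lower bound.* Let $r\ge3$, $d:=2/(1+e^{r-1})$, and $\lambda:=1/(16p)$. For $(y,z),(\beta,a)\in B$, consider the states and parameters
$$
x=[1-d;\ \lambda^2y;\ \lambda z],\qquad\theta=[\lambda^2\beta/(1-d);\ \lambda a]. \tag{21}
$$
Then $\theta\in\Theta$. Also $x\in\chi_r$, since $b(1-d)=r-1$ and $|b(t)|\le3|t|$ for $|t|\le1/2$.

On this slice, $v_\theta(x)=\lambda^2v(\xi,\vartheta)$, so Lemma 1 gives
$$
cv_+^3\le d\,V_\theta(x)\le C(v_+^3+d).
$$
If (4) holds on the slice, the kernel $M:=d\,W(\theta)^T\sigma(x)$ satisfies (5) with a fixed factor and $\eta=Cd$. Its rank is at most $L$, and Lemma 3 yields $L\ge e^{(\alpha_p-o(1))r}$.

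*Upper bound.* Take $M$ from Lemma 4 with $\eta:=e^{-r}/32$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,\frac14]$, and equal to one on $[\frac12,\infty)$. Define
$$
H_\theta(x):=\frac{\omega(x_1)}{1-x_1}M((x_2,z),\theta),\qquad
\hat V_\theta(x):=\|x\|^2+H_\theta(x)+H_\theta(-x).
$$
These critics lie in the span of at most $Cre^{\alpha_pr}$ smooth functions that are independent of $\theta$ and vanish, with their gradients, at the origin.

By symmetry, consider $x\in\chi_r$ with $x_1\ge0$. Since $1-x_1\ge e^{-r}$ and $\omega(x_1)\le16\|x\|^2$, the additive error in (5) contributes at most $\|x\|^2/2$. Hence
$$
\hat V_\theta(x)\asymp\|x\|^2+\frac{\omega(x_1)}{1-x_1}\,(x_2+\theta_1+a^Tz)_+^3.
$$
The argument of the positive part differs from $v_\theta(x)$ by at most $1-x_1$. By (20) and the bound on $\omega$, it can be replaced by $v_\theta(x)$.

Finally, $|v_\theta(x)|^3\le C\|x\|^2$, $(1-\omega(x_1))/(1-x_1)\le2$, and $1/(1+x_1)\le1$. Thus $\hat V_\theta\asymp U_\theta\asymp V_\theta$ on $\chi_r$, with constants that depend only on $p$. ∎

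### F. Proof of Corollary 1

*Property 1.* For $x$ in the slice (21), let $x^-$ be obtained by replacing $x_2$ with $-1/4$. The segment from $x^-$ to $x$ lies in $\chi_r$. Since $v_\theta(x^-)<0$, Lemma 1 gives $V_\theta(x^-)\le C$.

By Lemma 2, $V_\theta$ is convex. Being nonnegative, it has total variation at most $V_\theta(x)+V_\theta(x^-)$ along the segment. Integrating the actor error along the segment gives
$$
\left|W^T\left(\sigma(x)-\sigma(x^-)\right)-V_\theta(x)\right|\le\kappa V_\theta(x)+C.
$$
The $L$ functions $\sigma(x)-\sigma(x^-)$ therefore satisfy (4) on the slice with fixed constants. This is all that the lower bound in Appendix E requires.

*Property 2.* Each trajectory has finite cost $J$, so it tends to the origin by Appendix A. Integrating the Bellman error gives $|\hat V(x)-\hat V(0)-J|\le\kappa J$. Since $V_\theta(x)\le J\le KV_\theta(x)$,
$$
(1-\kappa)V_\theta(x)\le W^T\left(\sigma(x)-\sigma(0)\right)\le(1+\kappa)KV_\theta(x)\qquad\forall x\in\chi_r.
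$$
Theorem 1, applied to the basis $\sigma-\sigma(0)$, completes the proof. ∎
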